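# The Approximation Threshold of Bayesian Structure Learning on Super-Structures of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network of maximum score can be found in polynomial time if the super-structure has bounded treewidth. Without a bound on the maximum degree, however, the order of the polynomial must grow with the treewidth unless FPT = W[1] (Ordyniak and Szeider, UAI 2010). We determine how much of the score has to be given up in order to remove this growth.

*Results:* Let $N$ be the input size, and suppose that parent sets have at most $(\log N)^\alpha$ elements. For $\alpha<1$ every approximation ratio above $1$ can be achieved in uniform polynomial time. For $\alpha\ge1$ every ratio above $1+\alpha$ can be achieved, and no ratio below $1+\alpha$ can, subject to the Parameterized Inapproximability Hypothesis. Thus the threshold jumps from 1 to 2 at logarithmic parent sets and then grows linearly with $\alpha$. We also show that the hypothesis is necessary: at $\alpha=1$, the hardness of estimating the optimal score is equivalent to it.

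*Keywords:* Bayesian structure learning, super-structure, treewidth, parameterized approximation, hardness of approximation

## 1 Introduction

Score-based Bayesian structure learning asks for an acyclic choice of parent sets with the largest total score. The problem is NP-hard (Chickering 1996), and one way to cope with this is to confine the network to a sparse undirected graph, the *super-structure* (Perrier, Imoto, & Miyano 2008). Ordyniak and Szeider (2010; 2013) solved the problem in polynomial time for every fixed treewidth $w$ of the super-structure. If the maximum degree is bounded too, their running time is *uniform*, meaning that the order of the polynomial does not depend on $w$. Without the degree bound they proved W[1]-hardness. Ganian and Korchemna (2021) later classified the exact problem for many further graph parameters.

The W[1]-hardness proof separates two scores whose ratio tends to 1. It therefore leaves open that the degree bound can be dropped at a negligible loss of score. Known approximation algorithms do not settle this question. They achieve a ratio linear in the size of the parent sets (Ziegler 2008), trade the ratio against time exponential in the number of nodes (Kundu, Parviainen, & Saurabh 2024), or concern polytrees (Harviainen, Sommer, & Sorge 2026). We know of no earlier inapproximability result for the treewidth of the super-structure as the parameter.

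We show that the answer depends on how the size of the parent sets compares with the logarithm of the input size $N$. Let $\mathcal F_\alpha$ be the class of instances whose parent sets have at most $(\log N)^\alpha$ elements. The degree of the super-structure is unrestricted. We prove two upper bounds.

(1) For $\alpha<1$ and $\epsilon>0$, ratio $1+\epsilon$ is achievable on $\mathcal F_\alpha$ in uniform polynomial time.

(2) For $\alpha\ge1$ and $\epsilon>0$, ratio $1+\alpha+\epsilon$ is achievable on $\mathcal F_\alpha$ in uniform polynomial time.

Our main result is a matching lower bound. It assumes the Parameterized Inapproximability Hypothesis (PIH), which we state in Section 2.2.

(3) For every real $\alpha\ge1$, no ratio below $1+\alpha$ is achievable on $\mathcal F_\alpha$ in uniform polynomial time, even if only an estimate of the optimal score is required. For unrestricted parent sets no constant ratio is achievable.

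No weaker assumption yields (3), because of the following converse.

(4) If PIH fails, then the optimal score on $\mathcal F_1$ can be estimated within every ratio $1+\epsilon$ in uniform polynomial time.

The jump occurs at a natural place. Under BIC and AIC it suffices to consider parent sets whose size is logarithmic in the number of samples (de Campos & Ji 2011). If that number is polynomial in $N$, then (2) gives ratio $2+\epsilon$ once the local scores are listed. Our lower bounds, like those of Ordyniak and Szeider, concern arbitrary listed scores.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ is the logarithm to base 2.

### 2.1 Treewidth and Expanders

A *tree decomposition* of a graph assigns a bag of vertices to each node of a tree. Every edge must lie in some bag, and the bags containing any given vertex must form a non-empty subtree. The *treewidth* is the least $w$ for which bags of size at most $w+1$ suffice.

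An optimal decomposition of an $n$-vertex graph can be found in time $2^{w^{O(1)}}n$ (Bodlaender 1996). It yields an ordering in which each vertex has at most $w$ earlier neighbors, and hence a proper coloring with $w+1$ colors.

We use two further known facts.

**Proposition 1** (Dvořák & Sereni 2020). *For all $w,p\ge1$ there is a computable $d$ such that every graph $G$ of treewidth at most $w$ has a probability distribution on vertex sets $Z$ with the following properties. Each vertex lies in $Z$ with probability at most $1/p$, and $G-Z$ never contains a path with more than $d$ vertices.*

The original statement bounds the treedepth of $G-Z$, which bounds the length of its paths.

**Proposition 2.** *For every $\zeta>0$ there is a $\Delta'$ such that, for every $m$, one can construct in time $m^{O(1)}$ a $\Delta'$-regular multigraph on $m$ vertices in which any two sets of at least $\zeta m$ vertices are joined by an edge.*

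This is the expander mixing lemma, applied to a constant power of an explicit expander with loops (see, e.g., Dinur 2007).

### 2.2 Parameterized Complexity

An *fpt-algorithm*, or *uniform polynomial-time algorithm*, runs in time $g(k)n^{O(1)}$ on inputs of size $n$ with parameter $k$, where $g$ is computable. For $\gamma>0$ consider the following promise problem.

$\gamma$-GAP CSP

*Instance:* Variables with finite domains, and a list of binary constraints on them.

*Parameter:* The number of constraints.

*Yes:* Some assignment satisfies all constraints.

*No:* Every assignment satisfies less than a $1-\gamma$ fraction of them.

PIH states that for some $\gamma>0$ this problem has no fpt-algorithm (Lokshtanov, Ramanujan, Saurabh, & Zehavi 2020). We allow repeated constraints. Taking the number of variables as the parameter gives an equivalent statement, since parallel constraints can be merged and their multiplicities rounded.

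PIH is the parameterized counterpart of the PCP theorem. It implies FPT $\ne$ W[1], and to our knowledge the converse is open. Guruswami et al. (2024) derived PIH from the Exponential Time Hypothesis. A refutation of the latter has since been announced (OpenAI 2026), and we make no use of it.

We need PIH in its standard label cover form.

$(\sigma,\Delta)$-LABEL COVER

*Instance:* A bipartite multigraph $(X,Y,E)$ in which all vertices of $X$ have degree $\Delta$ and all vertices of $Y$ have equal degree; non-empty label sets $\Sigma_x$ for $x\in X$; a label set $\Sigma$ for $Y$; and a map $\pi_e:\Sigma_x\to\Sigma$ for each edge $e=xy$. The edge is *satisfied* if $\pi_e$ maps the label of $x$ to the label of $y$.

*Parameter:* $k=|X|$.

*Yes:* Some labeling satisfies all edges.

*No:* Every labeling satisfies at most $\sigma|E|$ edges.

**Proposition 3.** *Assume PIH. For every $\sigma>0$ there is a $\Delta$ such that $(\sigma,\Delta)$-*LABEL COVER *has no fpt-algorithm.*

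To obtain this, make the constraint graph regular of constant degree (Dinur 2007, Lemma 4.1) and pass to the constraint-versus-variable game. Then apply a constant number of parallel repetitions (Rao 2011). The soundness bounds of these steps do not depend on the domain size.

## 3 Approximate Bayesian Structure Learning

We use the model of Ordyniak and Szeider (2010). A *local score function* $f$ on a set $V$ of nodes assigns a non-negative integer $f(v,P)$ to each $v\in V$ and $P\subseteq V\setminus\{v\}$. The input lists $V$ and the non-zero values of $f$, and $N\ge4$ denotes its length. A DAG $D$ on $V$ with parent sets $P_D(v)$ has score
$$f(D)=\sum_{v\in V}f(v,P_D(v)),$$
and $\mathrm{opt}(f)$ is the largest such score. As is usual for approximation, we assume that inputs are normalized to $f(v,\emptyset)=0$. Ratios thus refer to the gain over the empty network.

The *potential parent sets* of $v$ are $\mathcal P_f(v)=\{P:f(v,P)>0\}\cup\{\emptyset\}$. Any other parent set can be replaced by $\emptyset$, so we only consider DAGs that use potential parent sets. The *super-structure* $S_f$ joins each $v$ to all members of its potential parent sets. Unless stated otherwise, the parameter is the treewidth $w\ge1$ of $S_f$.

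Let $\delta_f=\max_v|\mathcal P_f(v)|$, and let $q\ge1$ be the largest size of a potential parent set. For $\alpha>0$, the class $\mathcal F_\alpha$ consists of the inputs with $q\le(\log N)^\alpha$.

A *$\rho$-approximation* outputs a DAG $D$ with $\rho f(D)\ge\mathrm{opt}(f)$. A *$\rho$-estimation* only outputs a number $s$ with $s\le\mathrm{opt}(f)\le\rho s$.

**Proposition 4** (Ordyniak & Szeider 2010; 2013). *An optimal DAG can be found in time $2^{w^{O(1)}}\delta_f^{2(w+1)}N^{O(1)}$, whether or not $f$ is normalized.*

The *weight* of a node is $\mu(v)=\max_Pf(v,P)$. We write $\mu(A)=\sum_{v\in A}\mu(v)$ and $M=\mu(V)$. Let the nodes of one color class of $S_f$ take their best parent sets, and let all other nodes be sources. This gives a DAG, and so
$$M\le(w+1)\,\mathrm{opt}(f).\tag{$*$}$$

## 4 An Algorithm for Approximate Bayesian Structure Learning

This section establishes results (1) and (2).

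**Theorem 1.** *Suppose that $\alpha<1$ and $\rho>1$, or that $\alpha\ge1$ and $\rho>1+\alpha$. Then $\mathcal F_\alpha$ has a $\rho$-approximation with running time $2^{w^{O(1)}}N^{O(1)}$.*

The exact problem is W[1]-hard on every $\mathcal F_\alpha$. Indeed, the reduction of Ordyniak and Szeider (2010, Theorem 3) has $q$ bounded in terms of the parameter, and it can be padded with isolated nodes.

Our plan is to discard enough of the instance that Proposition 4 becomes fast. Fix a small rational $\epsilon>0$ and put $\theta=\epsilon/(w+1)^2$. Let $D^*$ be an optimal DAG, and write $f^*(X)=\sum_{v\in X}f(v,P_{D^*}(v))$.

Order $V$ so that each node has at most $w$ earlier neighbors in $S_f$, and let $\Gamma(v)$ be the set of later neighbors of $v$. We say that

- $v$ is *strong* if $\mu(v)>\theta\mu(\Gamma(v))$;
- $u$ is *light for* $v$ if $\mu(u)\le\theta\mu(v)/q$.

Each node lies in at most $w$ of the sets $\Gamma(v)$. Hence the nodes that are not strong have total weight at most $\theta wM$.

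A set $X$ of strong nodes is *$R$-separated* if, for all $u,v\in X$, either $u$ is light for $v$ or $\mu(u)\ge\mu(v)/R$.

**Lemma 1** (separated sets). *Given an $R$-separated set $X$, we can find a DAG of score at least $f^*(X)-\theta M$ in time $2^{w^{O(1)}}2^{2(w+1)R/\theta}N^{O(1)}$.*

*Proof.* For $v\in X$ let $C(v)$ be the set of neighbors of $v$ in $X$ that are not light for $v$. Each has weight at least $\mu(v)/R$, while $\mu(\Gamma(v))<\mu(v)/\theta$. Therefore $|C(v)|\le w+R/\theta$.

Define a local score function on $X$ by
$$f'(v,Q)=\max\{f(v,P):P\in\mathcal P_f(v),\ P\cap C(v)=Q\},$$
where an empty maximum is 0. Then $S_{f'}$ is a subgraph of $S_f$, and $\delta_{f'}\le2^{w+R/\theta}$. Proposition 4 finds an optimal DAG $D'$ for $f'$ in the stated time. The parent sets $P_{D^*}(v)\cap C(v)$ show that $f'(D')\ge f^*(X)$.

For each $v\in X$ choose $P_v$ attaining the maximum in the definition of $f'(v,P_{D'}(v))$. Let
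$$Z=\bigcup_{v\in X}\bigl((P_v\cap X)\setminus C(v)\bigr).$$
Each $v$ contributes at most $q$ nodes, all of them light for $v$. Hence $\mu(Z)\le\theta M$.

Give each $v\in X\setminus Z$ the parent set $P_v$, and make all other nodes sources. The score is at least $f'(D')-\mu(Z)$. A directed cycle would lie in $X\setminus Z$. Each of its arcs $(u,v)$ would then satisfy $u\in P_v\cap C(v)$, so it would be a cycle of $D'$, which is impossible. □

We find separated sets by applying the shifting technique (Baker 1994) to the logarithms of the weights.

**Lemma 2** (shifting). *Let $A,G$ be positive integers with $2^G\ge q/\theta$. We can construct $A+G$ sets, each $2^A$-separated, such that every strong node lies in exactly $A$ of them.*

*Proof.* Put $s(v)=\lfloor\log\mu(v)\rfloor$. For $0\le i<A+G$, let $X_i$ contain the strong nodes $v$ with $(s(v)+i)\bmod(A+G)<A$.

Let $u,v\in X_i$. If $s(v)-s(u)<A$, then $\mu(u)\ge\mu(v)/2^A$. Otherwise $G$ consecutive excluded values lie between $s(u)$ and $s(v)$. In that case $\mu(u)\le2^{-G}\mu(v)$, so $u$ is light for $v$. □

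*Proof of Theorem 1.* Increasing $\alpha$ slightly, we may assume that it is rational. For $c\ge1$ and $0<\beta<1$ we have
$$c(\log N)^\beta\le\log N+c^{1/(1-\beta)},$$
as one sees by comparing $c$ with $(\log N)^{1-\beta}$. So for fixed $\beta<1$, Lemma 1 meets the claimed time bound whenever $R\le(w+1)^{O(1)}(\log N)^\beta$.

Let $\alpha<1$. The set of all strong nodes is $(q/\theta)$-separated. Lemma 1 and $(*)$ give a DAG of score at least
$$\mathrm{opt}(f)-\theta(w+1)M\ge(1-\epsilon)\,\mathrm{opt}(f).$$

Now let $\alpha\ge1$ and $\Lambda=\log\log N$. If $\epsilon\Lambda<\log(2/\theta)$, then $\log N<(2/\theta)^{1/\epsilon}$, and Proposition 4 solves the instance exactly in the claimed time. Otherwise put
$$A=\lceil(1-\epsilon)\Lambda\rceil,\qquad G=\lceil\alpha\Lambda+\log(1/\theta)\rceil\le(\alpha+\epsilon)\Lambda .$$
Since $2^A\le2(\log N)^{1-\epsilon}$, we can apply Lemma 1 to every set provided by Lemma 2. By averaging, the best of the resulting DAGs has score at least
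$$\frac{A}{A+G}\,\mathrm{opt}(f)-\theta(w+1)M\ \ge\ \Bigl(\frac{1-\epsilon}{1+\alpha}-\epsilon\Bigr)\mathrm{opt}(f).$$
In both cases a sufficiently small $\epsilon$ gives ratio $\rho$. □

## 5 Hardness Results

We now show that the loss incurred by Lemma 2 is unavoidable.

**Theorem 2.** *Assume PIH. For $\rho<2$ there is no fpt $\rho$-estimation on $\mathcal F_1$, even if the parameter is the vertex cover number of the super-structure.*

**Theorem 3.** *Assume PIH. For $\alpha>1$ and $\rho<1+\alpha$ there is no fpt $\rho$-estimation on $\mathcal F_\alpha$.*

Letting $\alpha$ grow gives the following.

**Corollary 1.** *Assume PIH. For unrestricted parent sets there is no fpt $\rho$-estimation for any constant $\rho$.*

Both reductions start from a problem about sets of logarithmic size.

$(\eta,a,C)$-GAP UNION

*Instance:* A number $n\ge2$ in unary; a set $U$ whose size is an $a$-th power and at most $Ck\log n$; and families $\mathcal S_1,\dots,\mathcal S_k$. Each family consists of at most $n$ non-empty subsets of $U$, each of size at most $C\log n$.

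*Parameter:* The integer $k$.

*Yes:* There are sets $S_i\in\mathcal S_i$, $i\in[k]$, whose union has size at most $\eta|U|$.

*No:* Whenever one set is chosen from each of at least $\eta k$ families, the union has size at least $(1-\eta)|U|$.

**Lemma 3.** *Assume PIH. For all $\eta\in(0,1)$ and all integers $a\ge1$ there is an integer $C$ such that $(\eta,a,C)$-*GAP UNION *has no fpt-algorithm.*

*Proof.* We encode labels by sets, in the manner of Lund and Yannakakis (1994), and then amplify the gap with an expander.

Put $\zeta=\eta/2^{a+3}$, take $\Delta'$ from Proposition 2, and let $h\ge\Delta'/\eta$ be a multiple of 4. Apply Proposition 3 with $\sigma=1/h^2$, and consider a label cover instance of size $n$.

Let $\ell=\lceil h^2\ln n\rceil$. By Hoeffding's inequality, at most an $n^{-2}$ fraction of the words in $[h]^\ell$ agree with a given word in more than $2\ell/h$ positions. We can therefore greedily choose words $c_s\in[h]^\ell$, for $s\in\Sigma$, any two of which agree in at most $2\ell/h$ positions. This takes polynomial time, as $h^\ell=n^{O(1)}$.

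Let $U_0=Y\times[\ell]\times[h]$. For $x\in X$ and $s\in\Sigma_x$ put
$$T(x,s)=\{(y,j,c_{\pi_e(s)}(j)):e=xy\in E,\ j\in[\ell]\}.$$
Enlarge $U_0$ to a set $U$ whose size is an $a$-th power and at most $2^a|U_0|$. Place the graph of Proposition 2 on $U$, and let $S(x,s)$ be the set of vertices with a neighbor in $T(x,s)$. The family of $x$ is $\{S(x,s):s\in\Sigma_x\}$. Since $|S(x,s)|\le\Delta'\Delta\ell$ and $|Y|\le\Delta k$, the size bounds hold for a constant $C$.

If a labeling satisfies all edges, then the union of its sets $T(x,s)$ has size $|U_0|/h$. The union of the corresponding sets $S(x,s)$ thus has size at most $\Delta'|U|/h\le\eta|U|$.

Now take a no-instance, a set $X'\subseteq X$ of size at least $\eta k$, and labels $s_x$ for $x\in X'$. Call $y\in Y$ *rich* if the edges $e=xy$ with $x\in X'$ give at least $h/4$ distinct values $\pi_e(s_x)$. Label every other $y$ with its most frequent value. This satisfies at least a $4/h$ fraction of the edges between $X'$ and the vertices that are not rich. Hence there are at most $\sigma h|E|/4=|E|/(4h)$ such edges. At least $\eta|E|$ edges leave $X'$. By regularity, the fraction of rich vertices in $Y$ is at least $\eta-1/(4h)\ge3\eta/4$.

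For a rich $y$, the sets $T(x,s_x)$ cover at least
$$\frac h4\,\ell-\binom{h/4}{2}\frac{2\ell}{h}\ \ge\ \frac3{16}\,h\ell$$
elements with first coordinate $y$. Their union therefore has size at least $\frac{9\eta}{64}|U_0|\ge\zeta|U|$. By Proposition 2, fewer than $\zeta|U|\le\eta|U|$ vertices have no neighbor in it. □

The next construction has the two-layer shape of the reduction of Ordyniak and Szeider (2010, Theorem 3), with both layers carrying the same total weight.

*Proof of Theorem 2.* Take an instance from Lemma 3 with $a=1$. The nodes are $v_1,\dots,v_k$, the elements of $U$, and $n^C+2^k$ isolated nodes. The non-zero scores are
$$f(v_i,S)=|U|\quad(S\in\mathcal S_i),\qquad f(u,\{v_1,\dots,v_k\})=k\quad(u\in U).$$
Then $f\in\mathcal F_1$, and $\{v_1,\dots,v_k\}$ is a vertex cover of $S_f$.

In a yes-instance, give $v_i$ the parents $S_i$. Make the elements of $\bigcup_iS_i$ sources, and give the other elements of $U$ the parents $v_1,\dots,v_k$. This is a DAG of score at least $(2-\eta)k|U|$.

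In a no-instance, consider any DAG. A parent of some $v_i$ has score 0, since otherwise there is a cycle of length 2. So either fewer than $\eta k$ of the nodes $v_i$ have positive score, or at most $\eta|U|$ nodes of $U$ do. In both cases the score is at most $(1+\eta)k|U|$.

For small $\eta$ we have $(2-\eta)/(1+\eta)>\rho$, and a $\rho$-estimation distinguishes the two cases. □

For larger ratios we overlap many copies of this construction along a tree. Two levels of the tree will conflict when their distance lies in an interval $[a,b]$.

*Proof of Theorem 3.* Choose positive integers $a\le b$ with $\rho<1+b/a<1+\alpha$, and put $L=a+b$. Take an instance from Lemma 3 for this $a$ and a small $\eta$. Identify $U$ with $[B]^a$.

*Construction.* Consider the words over $[B]$ of lengths $0,\dots,L-1$. Write $x\prec z$ if $x$ is a prefix of $z$ and $a\le|z|-|x|\le b$. In that case let $z/x\in U$ consist of the $a$ letters that follow $x$ in $z$.

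There is a node $(x,i)$ for each word $x$ and each $i\in[k]$. For $S\subseteq U$ let
$$P(x,S)=\bigl(\{y:y\prec x\}\cup\{z:x\prec z,\ z/x\in S\}\bigr)\times[k].$$
The non-zero scores are
$$f\bigl((x,i),P(x,S)\bigr)=B^{L-1-|x|}\qquad(S\in\mathcal S_i).$$
These parent sets are non-empty because $L\ge2a$.

In the prefix tree, give each word $x$ the bag of all $(y,i)$ such that $y$ is a prefix of $x$. This is a tree decomposition of $S_f$, so $w<Lk$. Moreover,
$$q\le2kLB^b\le2kL(Ck)^{b/a}(\log n)^{b/a}.$$
Add isolated nodes until $N\ge n$ and $(\log N)^{\alpha-b/a}\ge2kL(Ck)^{b/a}$. Then $f\in\mathcal F_\alpha$, and the whole construction takes fpt time.

For a DAG $D$, let $t(x)$ be the fraction of indices $i$ for which $(x,i)$ has positive score. Let $\omega$ be a uniformly random word of length $L-1$, and let $x_j$ be its prefix of length $j$. Then
$$f(D)=kB^{L-1}\cdot\Phi(D),\qquad\text{where }\ \Phi(D)=\mathbb E\Bigl[\sum_{j=0}^{L-1}t(x_j)\Bigr].$$

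*Yes-instances.* Let $W=\bigcup_iS_i$ have size at most $\eta|U|$. Call a word *clean* if no $a$ consecutive letters of it form an element of $W$. For clean $x$ give $(x,i)$ the parents $P(x,S_i)$, and make all other nodes sources.

If $x\prec z$ and $z/x\in S_i$, then $z$ is not clean. Hence every arc either starts in a source or leads to a longer word, and we have a DAG $D$. With probability at least $1-L\eta$, the word $\omega$ and all its prefixes are clean. Thus $\Phi(D)\ge L(1-L\eta)$.

*No-instances.* Let $D$ be any DAG, and call $x$ *active* if $t(x)\ge\eta$. For an active $x$, each node $(x,i)$ of positive score has a parent set $P(x,S_i)$ with $S_i\in\mathcal S_i$. Fix such sets $S_i$. Their union $W_x$ has size at least $(1-\eta)|U|$.

Suppose that $x\prec z$ and $z/x\in W_x$. Then some $(x,i)$ has all nodes $(z,i')$ as parents. On the other hand, $(x,i)$ belongs to every non-empty potential parent set of $(z,i')$. Acyclicity forces $t(z)=0$.

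Call $\omega$ *bad* if, for some $j\le L-1-a$, the prefix $x_j$ is active and the next $a$ letters do not form an element of $W_{x_j}$. These letters are independent of $x_j$, so $\omega$ is bad with probability at most $L\eta$.

Suppose that $\omega$ is not bad, and let $J=\{j:x_j\text{ is active}\}$. By the above, no two elements of $J$ have a difference in $[a,b]$. We show that $|J|\le a$, using the pairing argument of Katona (1972). Let $j$ be the least element of $J$. Every other element has the form $j+d$ or $j+d+b$ with $1\le d<a$. For each $d$, at most one of these two numbers lies in $J$. This proves the bound, and therefore
$$\Phi(D)\le a+L\eta+L^2\eta.$$

As $\eta\to0$, the ratio of the two bounds on $\Phi$ tends to $L/a=1+b/a>\rho$. So for a small fixed $\eta$, an fpt $\rho$-estimation would contradict Lemma 3. □

## 6 Necessity of the Hypothesis

One would like to replace PIH by FPT $\ne$ W[1] in Theorem 2. The following theorem shows that doing so, even for the parameter treewidth, would derive PIH from FPT $\ne$ W[1].

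**Theorem 4.** *If PIH fails, then $\mathcal F_1$ has an fpt $\rho$-estimation for every $\rho>1$.*

**Corollary 2.** *For every $\rho\in(1,2)$, PIH holds if and only if $\mathcal F_1$ has no fpt $\rho$-estimation.*

The proof cuts a set of logarithmic size into blocks that fit into CSP variables. Karthik, Lee, and Manurangsi (2024) used this idea for maximum coverage. We apply it recursively and have to prevent the multiplicative errors from accumulating.

Fix a small rational $\gamma>0$. As PIH fails, $\gamma$-GAP CSP has an fpt-algorithm. We may assume that it keeps its time bound on all inputs.

By Proposition 1 and $(*)$, there is a set $Z$ with $\mu(Z)\le\gamma\,\mathrm{opt}(f)$ such that $S_f-Z$ has no path with more than $d$ nodes. Here $d$ depends only on $w$ and $\gamma$. The path condition is expressible in monadic second-order logic, so a lightest set satisfying it can be found in fpt time (Arnborg, Lagergren, & Seese 1991).

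Take a depth-first search forest of $S_f-Z$. Every edge of $S_f-Z$ joins a node to one of its ancestors. Let $V_x$ be the node set of the subtree rooted at $x$, and let $h_x\le d$ be its height, counted in nodes.

A *ranking* is a map $\lambda:V\to\{0,\dots,d\}$ that is 0 on $Z$. Under $\lambda$, a node $v$ *earns* the largest value $f(v,P)$ such that all members of $P$ have smaller rank than $v$. We note three facts.

- The total earnings are at most $\mathrm{opt}(f)$.
- Some ranking earns at least $(1-\gamma)\mathrm{opt}(f)$. To see this, rank each $v\notin Z$ by the number of nodes on a longest directed path of $D^*-Z$ ending in $v$.
- Lowering the rank of a node $u$ to 0 costs at most $\mu(u)$ and harms no other node.

A *subproblem at $x$* prescribes the ranks of the proper ancestors of $x$, and an upper bound, or *cap*, on the rank of each node in $V_x$. Its value $\mathrm{val}$ is the most that $V_x$ can earn under these conditions. Raising caps cannot decrease the value. In this section we put $\theta=\gamma/(d(w+1))$.

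**Lemma 4.** *For a subproblem at $x$ we can compute in fpt time a number $\mathrm{est}\ge0$ with*
$$(1-2\gamma)\,\mathrm{val}-4\theta h_x\mu(V_x)\le\mathrm{est}\le\mathrm{val}.$$

*Proof.* We use recursion on $h_x$. Let $W=\mu(V_x)$. If $W=0$ we return 0.

*Decomposition.* Define $K_1=1$ and
$$k_i=dK_i,\qquad T_i=\lceil(k_i+2)/\theta\rceil,\qquad K_{i+1}=\lceil2k_i^2T_i/\theta\rceil.$$
The sets $\{y\in V_x:W/K_{i+1}\le\mu(V_y)<W/K_i\}$ are disjoint. So one of them, with $i\le\lceil1/\theta\rceil$, has weight at most $\theta W$. Fix the least such $i$, give the nodes of this set rank 0, and write $k=k_i$ and $T=T_i$.

The *core* is $H=\{y\in V_x:\mu(V_y)\ge W/K_i\}$. It contains $x$ and has at most $K_i$ nodes at each depth, so $|H|\le k$.

The remaining nodes form full subtrees of weight less than $W/K_{i+1}$, which we call *pieces*. Group the pieces greedily into $p$ *blocks*, each of weight at most $2W/K_{i+1}$, where $1\le p\le K_{i+1}+1$. One block may be empty. A node in a piece is *visible* if its weight exceeds $\theta W/(kq)$. A block has at most $2kq/(\theta K_{i+1})\le q/(kT)$ visible nodes.

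We try every assignment $\lambda$ of ranks to $H$ that respects the caps. An *option* for $v\in H$ is the empty set or, if $\lambda(v)>0$, a potential parent set whose members outside the pieces have smaller rank than $v$.

A *pattern* for a block $\beta$ is a tuple $Q=(Q_v)_{v\in H}$ of sets of visible nodes of $\beta$, with $Q_v=\emptyset$ if $\lambda(v)=0$. It imposes the additional cap $\lambda(v)-1$ on each member of $Q_v$, and thereby defines a subproblem for each piece in $\beta$. Let $\mathrm{val}_\beta(Q)$ be the sum of their values, and let $\mathrm{est}_\beta(Q)$ be the sum of their recursive estimates. Since $q\le\log N$, a block has at most $2^{q/T}\le N^{1/T}$ patterns.

*The CSP.* Put $\xi=\theta W/(k+p)$. We try all positive integers $m_v$, for $v\in H$, and $m_\beta$, for the blocks $\beta$, that are at most $W/\xi+1$. For each choice we build the following instance.

1. Each $v\in H$ is a variable. Its values are the options $P_v$ with $f(v,P_v)\ge(m_v-1)\xi$.
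2. Each tuple $\tau=(\beta_1,\dots,\beta_T)$ of blocks is a variable. Its values are the tuples of patterns $(Q^1,\dots,Q^T)$ with $\mathrm{est}_{\beta_j}(Q^j)\ge(m_{\beta_j}-1)\xi$ for all $j$.
3. The constraint between $v$ and $\tau$ requires, for all $j$, that $Q^j_v$ is the set of visible members of $P_v$ in $\beta_j$. It is repeated $m_v\prod_jm_{\beta_j}$ times.

The domains have size at most $N$, and the number of constraints is bounded in terms of $w$ and $\gamma$. If all domains are non-empty and the algorithm for $\gamma$-GAP CSP accepts, we record
$$s=(1-2\gamma)\,\xi\sum_vm_v+(1-\theta)\,\xi\sum_\beta m_\beta-2\theta W.$$
We return the maximum of 0 and all recorded numbers.

*Lower bound.* Take an optimal ranking for the subproblem, and lower the set chosen above to rank 0. Then $V_x$ still earns at least $\mathrm{val}-\theta W$. Let $P_v$ be the parent sets realizing the earnings of the core, and let $Q_\beta$ be the patterns they induce. The ranking respects the caps imposed by these patterns.

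Choose $m_v=\lfloor f(v,P_v)/\xi\rfloor+1$ and $m_\beta=\lfloor\mathrm{est}_\beta(Q_\beta)/\xi\rfloor+1$. The resulting CSP is satisfiable. Since $\sum_\beta\mathrm{est}_\beta(Q_\beta)\le W$, we record a number
$$s\ge(1-2\gamma)\sum_vf(v,P_v)+\sum_\beta\mathrm{est}_\beta(Q_\beta)-3\theta W.$$
By induction this is at least
$$(1-2\gamma)(\mathrm{val}-\theta W)-4\theta(h_x-1)W-3\theta W,$$
which gives the required bound.

*Upper bound.* Suppose that $s$ is recorded. Then some assignment satisfies at least a $1-\gamma$ fraction of the constraints. Fix it, and let $P_v$ be its value at $v$.

For $I\subseteq H$, let $Q^I_\beta$ be the pattern induced by the sets $P_v$ with $v\in I$, with empty entries for $v\notin I$. Call $\beta$ *$I$-good* if $\mathrm{val}_\beta(Q^I_\beta)\ge(m_\beta-1)\xi$.

Draw $\tau$ with independent entries, choosing each block $\beta$ with probability proportional to $m_\beta$. Let $I(\tau)$ be the set of all $v$ whose constraint with $\tau$ is satisfied. Every block $\beta_j$ of $\tau$ is $I(\tau)$-good, because $Q^{I(\tau)}_{\beta_j}$ is contained entrywise in the pattern $Q^j$ assigned to $\tau$.

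By Markov's inequality, with probability at least $1/2$ the set $I(\tau)$ carries at least a $1-2\gamma$ share of $\sum_vm_v$. Call $I$ *deficient* if the $I$-good blocks carry less than a $1-\theta$ share of $\sum_\beta m_\beta$. The probability that all blocks of $\tau$ are $I$-good for some deficient $I$ is at most $2^k(1-\theta)^T<1/2$. Hence some $I$ carries at least a $1-2\gamma$ share and is not deficient.

For this $I$, rank every block optimally subject to $Q^I_\beta$. Then lower to rank 0 all nodes of the pieces that are not visible and belong to some $P_v$ with $v\in I$. There are at most $kq$ such nodes, so this costs at most $\theta W$. Now each $v\in I$ earns at least $f(v,P_v)$. Consequently
$$\mathrm{val}\ \ge\ \sum_{v\in I}(m_v-1)\xi+\sum_{\beta\ I\text{-good}}(m_\beta-1)\xi-\theta W\ \ge\ s,$$
where the last step uses $(k+p)\xi=\theta W$.

*Running time.* As $T\ge d$, a call makes at most $g(w)N^{1/d}$ recursive calls per piece, for a computable $g$. The pieces are disjoint and the recursion has depth at most $d$. So there are at most $g(w)^dN^2$ calls, and each takes fpt time apart from its recursive calls. □

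*Proof of Theorem 4.* Apply Lemma 4 to every root of the forest, with all caps equal to $d$, and add the results. The sum is at most $\mathrm{opt}(f)$. By $(*)$ it is at least
$$(1-2\gamma)(1-\gamma)\,\mathrm{opt}(f)-4\theta dM\ge(1-7\gamma)\,\mathrm{opt}(f).$$
It remains to choose $\gamma$ small enough. □

## 7 Conclusion

We have determined the price of removing the degree bound from the uniform algorithm of Ordyniak and Szeider when parent sets have size at most $(\log N)^\alpha$. Assuming PIH, the infimum of the achievable ratios is 1 for $\alpha<1$ and $1+\alpha$ for $\alpha\ge1$. Their dynamic programming algorithm, run on suitably pruned instances, approaches this value for every $\alpha$.

Several questions remain. We have shown that PIH is necessary only at $\alpha=1$, so weaker assumptions may suffice for larger $\alpha$. For unrestricted parent sets, the best ratio is unbounded under PIH and at most $w+1$ by the coloring argument behind $(*)$, and we do not know its order of growth. Finally, it would be interesting to know whether the factor 2 is already unavoidable for BIC scores computed from data.

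## References

Arnborg, S.; Lagergren, J.; and Seese, D. 1991. Easy problems for tree-decomposable graphs. *J. Algorithms* 12.

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41.

Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.

Chickering, D. M. 1996. Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

de Campos, C. P., and Ji, Q. 2011. Efficient structure learning of Bayesian networks using constraints. *JMLR* 12.

Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM* 54.

Dvořák, Z., and Sereni, J.-S. 2020. On fractional fragility rates of graph classes. *Electron. J. Combin.* 27.

Ganian, R., and Korchemna, V. 2021. The complexity of Bayesian network learning: Revisiting the superstructure. In *NeurIPS*. arXiv:2602.10253.

Guruswami, V.; Lin, B.; Ren, X.; Sun, Y.; and Wu, K. 2024. Parameterized Inapproximability Hypothesis under Exponential Time Hypothesis. In *STOC*.

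Harviainen, J.; Sommer, F.; and Sorge, M. 2026. Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

Karthik C. S.; Lee, E.; and Manurangsi, P. 2024. On equivalence of parameterized inapproximability of k-median, k-max-coverage, and 2-CSP. In *IPEC*.

Katona, G. O. H. 1972. A simple proof of the Erdős–Chao Ko–Rado theorem. *J. Combin. Theory Ser. B* 13.

Kundu, M.; Parviainen, P.; and Saurabh, S. 2024. Time–approximation trade-offs for learning Bayesian networks. In *PGM*, PMLR 246.

Lokshtanov, D.; Ramanujan, M. S.; Saurabh, S.; and Zehavi, M. 2020. Parameterized complexity and approximability of directed odd cycle transversal. In *SODA*.

Lund, C., and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *J. ACM* 41.

OpenAI. 2026. The Exponential Time Hypothesis is false. Preprint, October 2026.

Ordyniak, S., and Szeider, S. 2010. Algorithms and complexity results for exact Bayesian structure learning. In *UAI*. arXiv:1203.3501.

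Ordyniak, S., and Szeider, S. 2013. Parameterized complexity results for exact Bayesian network structure learning. *JAIR* 46.

Perrier, E.; Imoto, S.; and Miyano, S. 2008. Finding optimal Bayesian network given a super-structure. *JMLR* 9.

Rao, A. 2011. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.* 40.

Ziegler, V. 2008. Approximation algorithms for restricted Bayesian network structures. *Inform. Process. Lett.* 108.
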